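# A First-Order Method with Polylogarithmic Local Cost for Lipschitz Subanalytic Systems of Equations

Claude

*Autonomous unpublished manuscript*

## INTRODUCTION

For a system of $m$ equations in $n$ unknowns,

$$f(x)=0, \tag{1}$$

Ben-Israel [1] proposed the iteration

$$x_{p+1}=x_p-J^+(x_p)\,f(x_p)\qquad(p=0,1,\dots), \tag{2}$$

where $J^+$ is the generalized inverse of the Jacobian. The purpose was to reach a solution, or a least squares solution, without assuming nonsingularity.

Later theorems on fast convergence replace nonsingularity by another condition, such as constant rank [2], semiregularity [3] or an error bound [4]. Without such a condition (2) may be repelled by an isolated zero; see [5] and Example 1. Proximal and Levenberg–Marquardt methods converge under Łojasiewicz inequalities, but in general their guaranteed cost for accuracy $\varepsilon$ is a power of $1/\varepsilon$ [6, 7].

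For analytic systems, speed can be restored by deflation [8, 9] or by series expansions along paths [10]. These devices need smoothness, and they use derivatives or expansions whose order depends on the singularity. For nonconvex problems, first-order methods with cost polynomial in $\log(1/\varepsilon)$ are known under sharp growth [11], and under quadratic [12, 13] or quartic [14] growth together with further structure.

Here we show that such a cost is attainable with no assumption on rank, growth or isolation. Let $F$ be Lipschitz and subanalytic near a point $x_*$. An example is $F=\|f\|$, with $f$ analytic, or Lipschitz and semialgebraic. We construct a deterministic method that uses only values and subgradients of $F$, and $O(n)$ operations per evaluation. Suppose it is given a sufficiently small ball whose inner half contains $x_*$.

* If $F\ge0$ and $F(x_*)=0$, it converges to a zero of $F$, and it reaches $F\le\varepsilon$ in $O(\log^n(1/\varepsilon))$ evaluations (Theorem 1).
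* If only a lower bound for $F(x_*)$ is known, as for inconsistent systems, a variant reaches $F\le F(x_*)+\varepsilon$ in $O(\log^{n+1}(1/\varepsilon))$ evaluations (Theorem 2).

At a zero of an analytic system where $J$ has rank $n-\kappa$, the exponent $n$ can be replaced by $\min(n,\kappa+1)$. To our knowledge no polylogarithmic bound was known for a first-order method on this whole class. The results are local and assume exact arithmetic. The constants depend on $F$ and $x_*$ and may be very large.

The method combines linearizations as though $F$ were convex, but uses each one only on its own length scale. Its ingredients are Polyak's step [15], Haugazeau's device of two half-spaces [16], the idea of descending into a ravine before moving along it [17] and, for Theorem 2, the adjustment of a level [18].

The proof has two parts. A Lipschitz stratification shows that each layer of the method lowers by one the dimension of the set near which it can fail. Such stratifications were used for subgradient sequences in [19]. An approximate Euler identity (Lemma 4) then shows that the outermost ball is never discarded, although $F$ is not convex.

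## NOTATIONS

In $\mathbb R^n$, $(x,y)$ is the inner product, $\|x\|$ the Euclidean norm, and $S(u,r)$ the closed ball of radius $r$ about $u$. Complex systems are treated as real systems in twice as many unknowns. We put

$$\ell(t)=\log(1/t),\qquad \Theta(u)=\ell(\|u\|)\,u,\qquad\Theta(0)=0,$$

where $u$ is a vector or a scalar.

An *evaluation* at $x$ supplies $F(x)$ and an arbitrary element $v$ of the Clarke subdifferential $\partial F(x)$. For $F=\|f\|$, with $f$ smooth and $f(x)\ne0$, this is $v=J^*(x)f(x)/\|f(x)\|$.

An integer $d$, $1\le d\le n$, is *admissible* if $d=n$, or if there are $\gamma>0$ and a compact subanalytic set $Y$ of dimension less than $d$ such that

$$|F(x)-F(x_*)|\ge\gamma\operatorname{dist}(x,Y)\qquad\text{near }x_*. \tag{3}$$

We use four known results.

**(A)** [20]. Let $\varphi$ be Lipschitz and subanalytic on a closed ball. The ball has a finite partition into subanalytic $C^1$ manifolds, on each of which $\varphi$ is $C^1$. Moreover $(v,e)=d\varphi(e)$ whenever $x$ is interior to the ball, $v\in\partial\varphi(x)$, and $e$ is tangent at $x$ to the manifold containing $x$.

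**(B)** [21, 22]. A compact subanalytic set $X$ has a subanalytic Lipschitz stratification compatible with any finite family of subanalytic subsets. Let $X^j$ be the closed set formed by the strata of dimension at most $j$, with $X^{-1}=\emptyset$. Call a vector field *tangent* if it is tangent to the strata. There is $C$ such that, for each closed $W$ with $X^{j-1}\subset W\subset X^j$, every tangent field on $W$ that is $\lambda$-Lipschitz and bounded by $\lambda$ extends to a $C\lambda$-Lipschitz tangent field on $X^j$.

**(C)** [23]. A bounded subanalytic set is a finite union of subsets with the following property, for some $C_0\ge1$. Any two points of one subset are joined within it by a piecewise $C^1$ arc of length at most $C_0$ times their distance.

**(D)** [24, Theorem 0.1 and §4]. Let $K$ be a compact subanalytic set, and let finitely many analytic functions be given on the ambient space. Then $K$ is the image of a compact analytic manifold under an analytic map that pulls back each function, locally and in common coordinates, to zero or to a monomial times a nonvanishing analytic function.

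## THE METHOD

Fix a level $c$ and put $G=F-c$. The whole computation stops if it evaluates a point with $G\le0$.

The method consists of procedures that are called with a point $z$ and a radius $\rho$. A call that ends either *fails* or *returns* a vector $g$ with $\|g\|\le1/\rho$. In the second case the affine function $1+(g,x-z)$ is its *cut*.

**Procedure $Q_0(z,\rho)$.** Evaluate at $z$ and put $g=v/G(z)$. Return $g$ if $\|g\|\le1/\rho$, and fail otherwise.

The step (2) for the single equation $G=0$ is $-g/\|g\|^2$. Thus $Q_0$ fails when this step is shorter than $\rho$.

**Enlargement.** Let $A$ be an affine function with

$$A\ge\tfrac12\quad\text{on }S(b,r), \tag{4}$$

and let $\sigma>0$. Put $y=b-r\nabla A/\|\nabla A\|$, or $y=b$ if $\nabla A=0$. Obtain a cut $A'$ from a call with arguments $(y,\sigma)$, and put

$$r'=(r^2+\sigma^2/4)^{1/2}. \tag{5}$$

Replace $r$ by $r'$, and $A$ by $A_t=(1-t)A+tA'$, where $t\in[0,1]$ maximizes $A_t(b)-r'\|\nabla A_t\|$. This takes $O(n)$ operations, square roots included. A first enlargement, from $r=0$, takes $y=b$ and $A=A'$.

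Enlargement preserves (4). This is clear if $r=0$ or $\nabla A=0$. Otherwise let $x\in S(b,r')$ and $A(x)<\frac12$. Then $A(x)<A(y)$, so $(x-y,y-b)>0$. Hence $\|x-y\|<\sigma/2$ and $A'(x)>\frac12$. Thus $\max(A,A')\ge\frac12$ on $S(b,r')$, and by the minimax theorem some $A_t$ is at least $\frac12$ there.

Let $\mu\ge4$ be an integer, and put $M_1=2^\mu$, $M_{i+1}=M_i^5$. When $i$ is understood we write $M=M_i$ and $N=50M$.

**Procedure $R_i(z,\rho)$, $i\ge1$.**

*Step 1.* Call $Q_{i-1}(z,\rho)$. If it returns a vector, return that vector. Otherwise the present call is said to be *long*; put $(b,s)=(z,\rho)$.

*Step 2.* Starting from $r=0$, make $16M^2$ enlargements about $b$, using the calls $Q_{i-1}(y,s/2)$. If one of them fails, replace $(b,s)$ by its arguments $(y,s/2)$ and begin Step 2 afresh. If none fails, then $r=Ms$; go to Step 3.

*Step 3.* Make further enlargements about $b$, using the calls $R_i(y,r/N)$, until

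$$A(z)\ge\tfrac14\qquad\text{and}\qquad\rho\|\nabla A\|\le A(z). \tag{6}$$

This condition is tested before each enlargement. When it holds, return $\nabla A/A(z)$.

**Procedure $Q_i(z,\rho)$, $i\ge1$.** Execute $R_i(z,\rho)$ and return its vector. Abandon the execution and fail as soon as either of the following occurs:

* more than $\log_2M$ long calls of $R_i$ are nested in one another;
* one call of $R_i$ has directly made more than $M^3$ long calls of $R_i$.

**The method of depth $d$.** Given $x_0$ and $\rho$, call $Q_d(x_0,\rho)$ with $\mu=4$. Each time this call fails, increase $\mu$ by one and repeat it. If it returns, the method *rejects the level* $c$ and ends. The evaluated points, in order, are denoted by $x_0,x_1,\dots$.

## RESULTS

**THEOREM 1.** *Let $F\ge0$ be Lipschitz and subanalytic near $x_*$, let $F(x_*)=0$, and let $d$ be admissible (for instance $d=n$). There are positive constants $r_0,C,a$ with the following property. If $\rho>0$ and*

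$$2\|x_0-x_*\|\le\rho\le r_0, \tag{7}$$

*then the points produced by the method of depth $d$ with $c=0$ stay in $S(x_*,C\rho)$. They either end at a zero of $F$ or converge to one, and*

$$\min_{p\le k}F(x_p)\le C\rho\exp(-a\,k^{1/d})\qquad(k=0,1,\dots). \tag{8}$$

**PROOF.** Translate $x_*$ to $0$. The method is unchanged when $G$ is multiplied by a positive constant. We may therefore assume that $F$ is 1-Lipschitz and subanalytic on a closed ball $B$ about $0$ of radius at most $\frac12$. If $d<n$, we may also assume that $Y\subset B$ and that (3) holds on $\frac12B$. Put $\varphi=F-F(0)$.

With Theorem 2 in view, we prove the lemmas for an arbitrary level $c$, without assuming $F\ge0$ or $F(0)=0$. A run is considered only as long as every evaluated point satisfies

$$G(x)>0,\qquad|\varphi(x)|\le3G(x). \tag{9}$$

In Theorem 1 we have $G=\varphi$, so this is no restriction. By part (c) of the next lemma, all evaluated points lie in $\frac12B$ if $r_0$ is small enough in terms of $\mu$. We assume this throughout.

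**LEMMA 1.**

(a) *If $Q_i(x,\sigma)$ fails, then $G(x)<\sigma$.*

(b) *In a long call $R_i(z,\rho)$, the call $Q_{i-1}(b,s)$ has failed and $\|b-z\|\le2M\rho$. Whenever an enlargement is begun in Step 3,*

$$Ms\le r<3M\rho,\qquad\|\nabla A\|>\frac1{8M\rho}. \tag{10}$$

(c) *Every call $Q_{i-1}(x,\sigma)$ made during $R_i(z,\rho)$ has $\|x-z\|\le6M\rho$ and $\sigma\le\rho$. Every point evaluated during $R_i(z,\rho)$ lies in $S(z,7M\rho)$.*

(d) *As long as $G>\varepsilon$ at all evaluated points, $Q_i(z,\rho)$ makes at most $C(i,\mu)\,(1+\log^+(\rho/\varepsilon))^i$ evaluations.*

*Proof.* (a) If $Q_i(x,\sigma)$ fails, then $Q_{i-1},\dots,Q_0$ have failed with the same arguments. Hence $G(x)<\sigma\|v\|\le\sigma$.

(b) The first assertion holds by construction. Each round of Step 2 makes its calls within $Ms$ of $b$, and $s$ is halved between rounds. So all these points lie within $2M\rho$ of $z$.

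If $r\ge3M\rho$, then $A\ge\frac12$ on $S(z,\rho)$, which implies (6). If $\|\nabla A\|\le1/(8M\rho)$, then $A(z)\ge A(b)-\frac14\ge\frac14$, and again (6) holds. This gives (10).

(c) A call made in Step 3 has its centre within $5M\rho$ of $z$ and radius less than $3\rho/50$. The first assertion follows by induction on the nesting. The second follows by induction on $i$, since $7M_{i-1}\le M_i$.

(d) Put $\lambda=1+\log^+(\rho/\varepsilon)$. By (a) and (b) we always have $s>\varepsilon$, so Step 2 has $O(\lambda)$ rounds. In Step 3 each enlargement multiplies $r^2$ by $1+1/(4N^2)$, so by (10) there are $O(N^2\lambda)$ enlargements. The number of long calls of $R_i$ is bounded in terms of $M$, by the definition of $Q_i$. Hence $Q_i$ makes at most $C(M)\lambda$ calls of $Q_{i-1}$, and (d) follows by induction. Q.E.D.

*Where the procedures can fail.* Give $\mathbb R^n\times\mathbb R$ the norm $\max(\|x\|,|t|)$. Then $x\mapsto\hat x=(x,\varphi(x))$ is an isometry of $B$ onto the graph $\Gamma$ of $\varphi$. A prime denotes the component in $\mathbb R^n$ of a point or vector of this space.

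Apply (B) to

$$X=\Gamma\cup(B\times\{0\}).$$

Take the stratification compatible with $B\times\{0\}$, with the origin, with the graphs of $\varphi$ over the manifolds in (A) and, if $d<n$, with $Y\times\{0\}$. By (C), write each $X^j\setminus X^{j-1}$ as a finite union of subsets, called *$j$-sheets*. Let $\nu$ be the total number of sheets, and let $C_0$ serve for all of them.

Let $\mathcal V$ be the set of 1-Lipschitz tangent fields on $X$. It has two properties.

First, there is $c_0>0$ such that the following holds. If $j\ge1$, $p\in X^j\setminus X^{j-1}$, $e$ is a unit vector tangent to the stratum at $p$, and $0<\delta\le\operatorname{dist}(p,X^{j-1})$, then

$$\eta(p)=c_0\delta e\qquad\text{for some }\eta\in\mathcal V. \tag{11}$$

Indeed, the field equal to $0$ on $X^{j-1}$ and to $\delta e$ at $p$ is tangent and 1-Lipschitz. Extend it successively by (B), and rescale.

Second, for $\eta\in\mathcal V$, $x$ interior to $B$ and $v\in\partial F(x)$,

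$$|(v,\eta'(\hat x))|\le|\varphi(x)|. \tag{12}$$

For by (A), $(v,\eta'(\hat x))$ is the last component of $\eta(\hat x)$. The last component of $\eta$ vanishes at $(x,0)$, which is at distance $|\varphi(x)|$ from $\hat x$.

**LEMMA 2.** *For every $\eta\in\mathcal V$, the function $A$ held at any moment by a call of $R_i$ within $Q_i$ satisfies*

$$|(\nabla A,\eta'(\hat b))|\le70M^3. \tag{13}$$

*Proof.* Say that a vector $g$ returned at $z$ *has bound* $T$ if $|(g,\eta'(\hat z))|\le T$ for all $\eta\in\mathcal V$. By (9) and (12), the vectors returned by $Q_0$ have bound $3\le M_1$. Assume inductively that those returned by $Q_{i-1}$ have bound $M$.

The vector $\nabla A$ is a convex combination of vectors $g$ returned at points $y$, each with $\|g\|\,\|y-b\|\le N$. If they all have bound $T$, then

$$|(\nabla A,\eta'(\hat b))|\le T+N,$$

however many enlargements have been made. By (6) and Lemma 1(b), the vector finally returned has bound $4(T+N)+2M$.

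Each nested long call thus multiplies $T+68M$ by at most $4$. There are at most $\log_2M$ of these, so every vector returned by $R_i$ has bound $69M^3$. This gives (13). It also completes the induction, since $69M^3\le M^5$. Q.E.D.

**LEMMA 3.** *There is $\mu_0\ge4$, independent of $c$, $x_0$ and $\rho$, such that $Q_d$ does not fail when $\mu=\mu_0$.*

*Proof.* We show that for large $\mu$ and $0\le i\le d$,

$$Q_i(x,\sigma)\text{ fails}\ \Longrightarrow\ \operatorname{dist}(\hat x,X^{d-1-i})\le\Lambda_i\sigma. \tag{14}$$

Here $\Lambda_i=C_1M_i^4$ for $i\ge1$, and the constants $\Lambda_0,C_1$ do not depend on $\mu$. Since $X^{-1}=\emptyset$, the case $i=d$ is the lemma.

Let $i=0$, so that $G(x)<\sigma\|v\|$. If $d<n$, then $|\varphi(x)|<3\sigma$, and (14) follows from (3) and $Y\times\{0\}\subset X^{d-1}$. If $d=n$ and $\delta=\operatorname{dist}(\hat x,X^{n-1})>0$, apply (11) at $\hat x$ with $e'=v/\|v\|$. Then (12) and (9) give $c_0\delta\|v\|<3\sigma\|v\|$, which is (14).

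Let $i\ge1$ and $j=d-i$. For large $\mu$ we have $M\ge8\Lambda_{i-1}$. Consider a call $Q_i(z_0,\rho_0)$ with

$$\delta:=\operatorname{dist}(\hat z_0,X^{j-1})>C_1M^4\rho_0, \tag{15}$$

where $\delta=\infty$ if $j=0$. We must show that it is not abandoned. By Lemma 1(c), the induction hypothesis and (15), every failed call $Q_{i-1}(x,\sigma)$ inside it has $\hat x$ within $M\sigma/8$ of a $j$-sheet.

*Claim. When an enlargement is begun in Step 3 of any call of $R_i$ in this execution, no $j$-sheet comes within $r/4$ of both $\hat b$ and $\hat y$.*

For $j=0$ this is clear, because sheets are points and $\|b-y\|=r$. Let $j\ge1$, and let $p,q$ be points of one sheet within $r/4$ of $\hat b,\hat y$ respectively. By the definition of $y$,

$$(\nabla A,p'-q')\ge\tfrac12r\|\nabla A\|. \tag{16}$$

Join $p$ to $q$ in the sheet by an arc of length at most $\frac32C_0r$. The arc stays within $2C_0r$ of $\hat b$, hence within $12C_0M\rho_0$ of $\hat z_0$. For $C_1$ large its distance from $X^{j-1}$ is therefore at least $\delta/2$.

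Let $e$ be a unit tangent vector of the arc. By (11), (13) and (10),

$$\tfrac12c_0\delta\,|(\nabla A,e')|\le70M^3+2C_0r\|\nabla A\|\le(560M^4+6C_0M)\,\rho_0\|\nabla A\|.$$

Integrating along the arc and using (16), we get

$$\delta\le6C_0c_0^{-1}(560+6C_0)M^4\rho_0 .$$

This contradicts (15) for a suitable $C_1$, and proves the claim.

We now bound the nesting. To each call that has reached Step 3, attach a $j$-sheet within $Ms/8$ of $\hat b$. Such a sheet exists by Lemma 1(b), and it is within $r/4$ of $\hat b$ throughout Step 3.

Consider any call nested in, or equal to, one of its subcalls $R_i(y,r/N)$. By Lemma 1(c), the sheet attached to that call is within

$$6M\frac rN+\frac M8\,\frac rN<\frac r4$$

of $\hat y$. By the claim the two sheets differ. So at most $\nu+1$ long calls are nested in one another.

Next we bound the number of long subcalls of one call. If $R_i(y,r/N)$ is long, some $j$-sheet $Z$ comes within $r/4$ of $\hat y$. The claim then gives

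$$r/4\le\operatorname{dist}(\hat b,Z)\le5r/4 .$$

The point $b$ is fixed during Step 3. So for a given $Z$ the radius $r$ is confined to an interval of ratio $5$, which allows at most $14N^2$ enlargements. There are thus at most $14N^2\nu$ long subcalls.

For large $\mu$ we have $\nu+1\le\log_2M$ and $14N^2\nu\le M^3$. Hence the execution is not abandoned. Q.E.D.

*Why the level is not rejected.* Given $C$, call a family of vectors $w_x$, indexed by a finite subset $P$ of the interior of $B$, an *Euler family* if for all $x,y\in P$ and $v\in\partial F(x)$,

$$\|w_x-\Theta(x)\|\le C\|x\|,\qquad|(v,w_x)-\Theta(\varphi(x))|\le C|\varphi(x)|, \tag{17}$$

$$\|w_y-w_x-\Theta(y-x)\|\le C\|y-x\|. \tag{18}$$

**LEMMA 4.** *For every $q$ there is $C$ such that every set of at most $q$ interior points of $B$ carries an Euler family.*

*Proof.* It suffices to treat $q$-tuples $(z_1,\dots,z_q)$ in one product $\Sigma$ of manifolds from (A). Let $K$ be the set of points

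$$(z_1,\dots,z_q,t_1,\dots,t_q),\qquad(z_1,\dots,z_q)\in\overline\Sigma,\quad t_k=\varphi(z_k).$$

Apply (D) to $K$, the functions $t_k$, and the coordinates of all $z_k$ and $z_k-z_l$. Let $\pi$ be the resulting map, and cover its domain by finitely many compact coordinate boxes.

In a box, the pullback of each of these functions is zero or has the form $h=u_1^{a_1}\cdots u_p^{a_p}U(u)$, where $U$, $1/U$ and $\nabla U$ are bounded. The vector $\omega=(\Theta(u_1),\dots,\Theta(u_p))$ is bounded. Where $h\ne0$,

$$dh(\omega)=h\Big(\sum_{a_k>0}a_k\,\ell(|u_k|)+O(1)\Big)=\Theta(h)+O(|h|). \tag{19}$$

Where $h=0$ we have $dh(\omega)=0$. The estimate $dh(\omega)=\Theta(h)+O(\|h\|)$ also holds for a vector $h$ of such functions, because $|h_k|\log(\|h\|/|h_k|)\le\|h\|$.

Choose $u$ over the given tuple, and let $w_{z_k}$ be the $z_k$-component of $d\pi(\omega)$. Then (19) gives (18) and the first part of (17).

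Since $\Sigma$ is open in its closure, the curve $\tau\mapsto\pi(u+\tau\omega)$ lies over $\Sigma$ for small $|\tau|$. By (A), the $t_k$-component of $d\pi(\omega)$ equals $(v,w_{z_k})$ for every $v\in\partial F(z_k)$. So (19) also gives the second part of (17). Q.E.D.

The next lemma lets us pass from a bounded number of points to arbitrarily many enlargements. This use of Helly's theorem is taken from Fefferman [25].

**LEMMA 5.** *For every $h$ there are $C$ and nonempty sets $W_0(x)\supset\dots\supset W_h(x)$, defined for $x$ interior to $B$, with the following properties. Their elements satisfy (17). If $k<h$ and $w_x\in W_{k+1}(x)$, then for each $y$ some $w_y\in W_k(y)$ satisfies (18).*

*Proof.* Put $q_0=0$ and $q_{k+1}=(n+1)q_k+1$, and take $C$ from Lemma 4 with $q=q_{h+1}$. Let $W(x,P)$ be the compact convex set of values at $x$ of Euler families on $P\cup\{x\}$. Define

$$W_k(x)=\bigcap_{|P|\le q_k}W(x,P).$$

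Any $n+1$ of these sets have a common point, by Lemma 4. So $W_k(x)\ne\emptyset$ by Helly's theorem.

Let $w_x\in W_{k+1}(x)$. For $|P|\le q_k$, consider the values at $y$ of those Euler families on $P\cup\{x,y\}$ that equal $w_x$ at $x$. These again form compact convex sets. Any $n+1$ of them meet, by the definition of $W_{k+1}(x)$. A point common to all of them is the required $w_y$. Q.E.D.

**LEMMA 6.** *Fix $\mu$. If $r_0$ is small enough, (7) holds and $c\ge F(0)$, then $Q_d(x_0,\rho)$ does not return.*

*Proof.* The constants in this proof may depend on $F$, $d$ and $\mu$, but not on $c$, $x_0$ or $\rho$.

Every call, with arguments $(x,\sigma)$ say, has $G(x)=O(\sigma)$. For the outermost call, $G(x_0)\le\varphi(x_0)\le\rho$. Step 1 passes on its arguments unchanged. In Steps 2 and 3, use $G(b)<s$ and the Lipschitz condition. With (9) and $c\ge F(0)$ we obtain

$$0<G(x)\le\varphi(x)\le3G(x)=O(\sigma). \tag{20}$$

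Since $t\log t$ is bounded on bounded intervals, we also have

$$\|g\|\le1/\sigma,\quad\|u\|=O(\sigma),\quad w=\Theta(u)+O(\|u\|)\ \Longrightarrow\ (g,w)=\ell(\sigma)(g,u)+O(1). \tag{21}$$

Let the *height* of a call be the greatest number of mutually nested long calls in it, of all indices $i$, counting the call itself if it is long. Heights are at most $H=\sum_{i\le d}(1+\log_2M_i)$. Apply Lemma 5 with $h=2H$.

We prove by induction on $k\le H$ that there are constants $V_k$ with this property: if a call with arguments $(z,\tau)$ and height at most $k$ returns $g$, then

$$(g,w_z)\ge\ell(\tau)-V_k\qquad\text{for all }w_z\in W_{2k}(z). \tag{22}$$

Suppose first that $g=v/G(z)$ comes from $Q_0$. By (17), (20) and $\varphi(z)\le1$,

$$(g,w_z)\ge\frac{\varphi(z)}{G(z)}\,\ell(\varphi(z))-3C\ge\ell(\tau)-O(1).$$

Otherwise $g$ comes from a long call $R_i(z,\tau)$, whose subcalls have height at most $k-1$. Let $b$ be its final centre, and choose $w_b\in W_{2k-1}(b)$ related to $w_z$ by (18).

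Let $A'$ be a cut used in an enlargement about $b$, obtained with arguments $(y,\sigma)$. Choose $w_y\in W_{2k-2}(y)$ related to $w_b$ by (18). Since $\|y-b\|\le N\sigma$, the induction hypothesis and (21) give

$$(\nabla A',w_b)\ge\ell(\sigma)\big(1-(\nabla A',y-b)\big)-O(1)=\ell(\sigma)A'(b)-O(1).$$

The new radius satisfies $\frac12\le r'/\sigma\le N+1$, and $|A'(b)|\le N+1$. So, with one constant $V$ for all enlargements,

$$(\nabla A',w_b)\ge\ell(r')A'(b)-V. \tag{23}$$

It follows that after every enlargement

$$(\nabla A,w_b)\ge\ell(r)A(b)-V. \tag{24}$$

Indeed, the first enlargement gives (24) by (23). Since $A(b)>0$ and $\ell$ is decreasing, (24) remains true when $r$ is increased to $r'$. By (23) it then passes to every convex combination of $A$ and $A'$. In particular the errors do not accumulate.

At the end $r\le4M\tau$, $A(z)\ge\frac14$ and $g=\nabla A/A(z)$. Dividing (24) by $A(z)$ gives

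$$(g,w_b)\ge\ell(4M\tau)\big(1+(g,b-z)\big)-4V.$$

Here $|(g,b-z)|\le2M$, and (21) gives $(g,w_b-w_z)=\ell(\tau)(g,b-z)+O(1)$. Subtraction proves (22).

Finally, suppose that $Q_d(x_0,\rho)$ returns $g$, and take $w\in W_{2H}(x_0)$. By (22), (17), (21) and (7), for $\rho<1$,

$$\ell(\rho)-V_H\le(g,w)=\ell(\rho)(g,x_0)+O(1)\le\tfrac12\ell(\rho)+O(1).$$

This is impossible for small $\rho$. Q.E.D.

*End of the proof of Theorem 1.* Take $\mu_0$ from Lemma 3. Then take $r_0$ so small that, for all $\mu\le\mu_0$, the evaluated points lie in $\frac12B$ and Lemma 6 applies.

The parameter $\mu$ never exceeds $\mu_0$, and the level $0$ is never rejected. Lemma 1(c) shows that the points stay in $S(0,C\rho)$. If $F(x_p)>\varepsilon$ for all $p\le k$, then Lemma 1(d), summed over $\mu\le\mu_0$, gives

$$k\le C\,(1+\log^+(\rho/\varepsilon))^d .$$

Together with $F(x_0)\le\rho$, this proves (8).

If the method does not stop at a zero, some call never ends. The nesting is bounded, so there is an innermost such call. It is a long call of some $R_i$, and all its subcalls end. Step 3 has finitely many enlargements, so this call repeats Step 2 forever.

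In successive rounds $s$ is halved, $b$ moves by at most $Ms$, and all evaluated points lie within $2Ms$ of $b$. Hence $x_p$ converges to the limit of the centres $b$. Since $F(b)<s$, this limit is a zero of $F$. Q.E.D.

**REMARKS.** (a) The method is not told the stratification, a Lipschitz constant, a Łojasiewicz exponent or $\varepsilon$. It stores a number of vectors that is bounded independently of $k$.

(b) The radius $\rho$ need not be known if $\|x_0-x_*\|\le r_0/4$. Assuming $F(x_0)>0$, start with $\rho=F(x_0)/\|v\|$, and double $\rho$ whenever the level is rejected. By Lemma 6, $v\neq0$ and $\rho$ stays below $4\|x_0-x_*\|$. Lemmas 1–3 do not use the lower bound on $\rho$ in (7). Convergence and a bound $C\exp(-ak^{1/d})$ follow, with constants that now depend on $x_0$ as well.

(c) The limit need not be $x_*$ when the zeros are not isolated. Estimate (8) concerns the best point so far, since the residuals are not monotone. By the Łojasiewicz inequality [24], the distance of that point from the zero set is also $O(\exp(-a'k^{1/d}))$ for some $a'>0$.

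We turn to inconsistent systems, where the value $F(x_*)$ is unknown.

**DEFINITION.** The *method with variable level* keeps an interval $[\alpha,\beta]$. Initially $\beta=F(x_0)$ and $\alpha=\alpha_0$, where $\alpha_0$ is a given lower bound for $F(x_*)$. Each stage puts

$$\Delta=\beta-\alpha,\qquad c=\alpha+\Delta/2,$$

and runs the method of depth $d$ from $(x_0,\rho)$ at level $c$. If a point with $G\le\Delta/4$ is evaluated, the stage ends and $\beta$ is replaced by $c+\Delta/4$. If the level is rejected, $\alpha$ is replaced by $c$.

**THEOREM 2.** *Let $F$ be Lipschitz and subanalytic near $x_*$, and let $d$ be admissible. There are $r_0,C>0$ with the following property. If (7) holds and $\alpha_0\le F(x_*)<F(x_0)$, then for every $\varepsilon>0$ the method with variable level finds a point of $S(x_*,C\rho)$ with $F\le F(x_*)+\varepsilon$ within*

$$C\Big(1+\log^+\frac{F(x_0)-\alpha_0}{\varepsilon}\Big)\Big(1+\log^+\frac\rho\varepsilon\Big)^d \tag{25}$$

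*evaluations.*

**PROOF.** Choose $\mu_0$ and $r_0$ as before. At all times some evaluated point has $F\le\beta$. So it suffices to consider stages that begin with $\beta>F(x_*)+\varepsilon$.

Suppose that such a stage begins with $\alpha\le F(x_*)$. Then $\Delta>\varepsilon$ and $|c-F(x_*)|\le\Delta/2$. Until the stage ends, every evaluated point has $G>\Delta/4$, and therefore

$$|\varphi|\le G+\Delta/2\le3G .$$

Thus (9) holds. By Lemmas 3 and 1(d), the stage ends after at most $C(1+\log^+(\rho/\varepsilon))^d$ evaluations. By Lemma 6 the level is rejected only if $c<F(x_*)$, so the inequality $\alpha\le F(x_*)$ is preserved.

Each stage multiplies $\Delta$ by at most $\frac34$. This bounds the number of stages and gives (25). Lemma 1(c) gives the location of the point. Q.E.D.

**COROLLARY.** *Let $f:\mathbb R^n\to\mathbb R^m$ be real analytic near $x_*$, let $F=\|f\|$, and let (7) hold with $r_0$ small enough. Each evaluation requires only $f(x)$ and $J^*(x)f(x)$.*

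(i) *If $f(x_*)=0$ and $\operatorname{rank}J(x_*)\ge n-\kappa$, the method of depth $d=\min(n,\kappa+1)$ ends at or converges to a solution of (1). It reaches $\|f\|\le\varepsilon$ in $O(\log^d(1/\varepsilon))$ evaluations.*

(ii) *If $x_*$ is a local least squares solution, the method with variable level, depth $n$ and $\alpha_0=0$ reaches $\|f\|\le\|f(x_*)\|+\varepsilon$ in $O(\log^{n+1}(1/\varepsilon))$ evaluations.*

**PROOF.** The function $\|f\|$ is Lipschitz and subanalytic near $x_*$. It remains to check that $d$ is admissible in (i) when $\kappa+1<n$. Choose $n-\kappa$ components of $f$ whose gradients at $x_*$ are independent. Their common zeros in a small closed ball form a set $Y$ of dimension $\kappa$, and (3) follows from the implicit function theorem. Q.E.D.

## EXAMPLES

The following examples are verified by hand. They compare the guarantees above with the behaviour of (2).

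**EXAMPLE 1.** Write $u=y-x^2$ and take

$$f(x,y)=(u,\ x^7+u^2x).$$

The origin is the only zero, and $J$ is nonsingular everywhere else. One step of (2) gives

$$x_+=(1+\theta)x,\qquad u_+=-\theta^2x^2,\qquad\theta=\frac{u^2-x^6}{u^2+7x^6}.$$

Suppose $0<|x|\le1/40$ and $|u|\ge x^2/8$. Then $u^2\ge25x^6$, so $\frac34\le\theta\le1$. Hence

$$|x_+|\ge\tfrac74|x|,\qquad|u_+|\ge\tfrac9{49}x_+^2>\tfrac18x_+^2 .$$

From every such point, however close to the origin, (2) therefore leaves the strip $|x|\le1/40$. By the Corollary, the method of depth $2$ converges locally to the origin, with best residual $O(\exp(-a\sqrt k))$.

**EXAMPLE 2.** Take the single equation

$$F(x,y)=|y|+x^4=0,$$

with the subgradient $v=(4x^3,\pm1)$. Here (2) is Polyak's iteration. If $0<x\le\frac14$ and $|y|\le2x^4$, one step gives

$$x(1-12x^6)\le x_+<x,\qquad|y_+|=\frac{\big|16x^6|y|-x^4\big|}{1+16x^6}\le x^4\le2x_+^4 .$$

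The region is thus invariant, and $x^{-6}$ increases by a bounded amount per step. Consequently the residual after $k$ steps is at least a constant times $k^{-2/3}$, and accuracy $\varepsilon$ costs at least a constant times $\varepsilon^{-3/2}$ evaluations.

With the same information, Theorem 1 gives $O(\log^2(1/\varepsilon))$ evaluations locally. It gives the same exponent for the nonconvex functions $|y-\psi(x)|+x^{2q}$, for every analytic $\psi$ with $\psi(0)=0$ and every integer $q\ge1$.

## REFERENCES

1. A. Ben-Israel. A Newton-Raphson method for the solution of systems of equations. *J. Math. Anal. Appl.* **15** (1966), 243–252.
2. J.-P. Dedieu and M.-H. Kim. Newton's method for analytic systems of equations with constant rank derivatives. *J. Complexity* **18** (2002), 187–209.
3. Z. Zeng. A Newton's iteration converges quadratically to nonisolated solutions too. arXiv:2101.09180.
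4. N. Yamashita and M. Fukushima. On the rate of convergence of the Levenberg–Marquardt method. *Computing Suppl.* **15** (2001), 239–249.
5. A. Griewank and M. R. Osborne. Analysis of Newton's method at irregular singularities. *SIAM J. Numer. Anal.* **20** (1983), 747–773.
6. H. Attouch and J. Bolte. On the convergence of the proximal algorithm for nonsmooth functions involving analytic features. *Math. Program.* **116** (2009), 5–16.
7. M. Ahookhosh, F. J. Aragón Artacho, R. M. T. Fleming and P. T. Vuong. Local convergence of the Levenberg–Marquardt method under Hölder metric subregularity. *Adv. Comput. Math.* **45** (2019), 2771–2806.
8. J. D. Hauenstein and C. W. Wampler. Isosingular sets and deflation. *Found. Comput. Math.* **13** (2013), 371–403.
9. M. Giusti and J.-C. Yakoubsohn. Numerical approximation of multiple isolated roots of analytic systems. arXiv:1707.06301.
10. A. P. Morgan, A. J. Sommese and C. W. Wampler. A power series method for computing singular solutions to nonlinear analytic systems. *Numer. Math.* **63** (1992), 391–409.
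11. V. Charisopoulos and D. Davis. A superlinearly convergent subgradient method for sharp semismooth problems. *Math. Oper. Res.* **49** (2024).
12. D. Davis and L. Jiang. A local nearly linearly convergent first-order method for nonsmooth functions with quadratic growth. arXiv:2205.00064.
13. S. Kong and A. S. Lewis. Lipschitz minimization and the Goldstein modulus. arXiv preprint, 2024.
14. D. Davis, D. Drusvyatskiy and L. Jiang. Gradient descent with adaptive stepsize converges (nearly) linearly under fourth-order growth. arXiv:2409.19791. See also D. Davis and D. Drusvyatskiy, arXiv:2604.13393.
15. B. T. Polyak. Minimization of unsmooth functionals. *USSR Comput. Math. Math. Phys.* **9** (1969), 14–29.
16. Y. Haugazeau. "Sur les inéquations variationnelles et la minimisation de fonctionnelles convexes." Thèse, Université de Paris, 1968.
17. I. M. Gelfand and M. L. Tsetlin. The principle of nonlocal search in automatic optimization systems. *Dokl. Akad. Nauk SSSR* **137** (1961), 295–298.
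18. C. Lemaréchal, A. Nemirovskii and Yu. Nesterov. New variants of bundle methods. *Math. Program.* **69** (1995), 111–147.
19. L. Lai and M. Song. On the diameter of subgradient sequences in o-minimal structures. arXiv:2511.06868. See also E. Chzhen and S. Schechtman, arXiv:2604.17060.
20. J. Bolte, A. Daniilidis, A. S. Lewis and M. Shiota. Clarke subgradients of stratifiable functions. *SIAM J. Optim.* **18** (2007), 556–572.
21. A. Parusiński. Lipschitz stratification of subanalytic sets. *Ann. Sci. École Norm. Sup.* **27** (1994), 661–696.
22. N. Nguyen and G. Valette. Lipschitz stratifications in o-minimal structures. *Ann. Sci. École Norm. Sup.* **49** (2016), 399–421.
23. K. Kurdyka. On a subanalytic stratification satisfying a Whitney property with exponent 1. In "Real Algebraic Geometry," Lecture Notes in Math. **1524**, Springer, 1992, 316–322.
24. E. Bierstone and P. D. Milman. Semianalytic and subanalytic sets. *Publ. Math. IHÉS* **67** (1988), 5–42.
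25. C. Fefferman. A sharp form of Whitney's extension theorem. *Ann. of Math.* **161** (2005), 509–577.
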